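\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\du}{\downarrow\uparrow}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\Min}{\mathcal{M}}

\begin{document}

\title{Computing minimal bases of graded attribute implications
  from generic data with polynomial delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the computation of minimal bases of graded attribute implications
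  directly from data. For yes/no data, the problem has no output-polynomial
  algorithm unless $\mathrm{P}=\mathrm{NP}$. We show that this obstacle
  disappears for graded data in general position. For the \L ukasiewicz and
  product operations with identity as the hedge, we give an algorithm which
  takes a generic table of positive rational degrees and lists, with polynomial
  delay, a system of pseudo-intents whose base is minimal. Almost all tables
  are generic, and genericity can be tested in polynomial time. The delay
  remains polynomial for tables of bounded degeneracy. Under the same
  degeneracy assumption, the algorithm lists a smallest system of half-spaces
  describing the tropical convex hull of a finite set of rational points.
\end{abstract}

\section{Introduction}
In this paper, we ask whether a minimal base of graded attribute implications
can be obtained from a data table in time comparable to its size. Graded
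attribute implications~\cite{BeVy:ADfDwG} are rules such as
\begin{align}
  \{{}^{0.8\!}/\text{\emph{steep}},{}^{0.6\!}/\text{\emph{wet}}\} \Rightarrow
  \{{}^{0.7\!}/\text{\emph{dangerous}}\},
\end{align}
which relate the degrees to which objects have attributes. A base of a table
is a non-redundant set of such rules from which all dependencies in the table
follow. In formal concept analysis (FCA) of yes/no data~\cite{GaWi:FCA}, a base
with the least number of rules is given by the pseudo-intents of the
table~\cite{GuDu}. In the graded setting, their place is taken by systems of
pseudo-intents.

Vychodil~\cite{Vy:Wit} identified the bases given by such systems with the
bases whose consequents are saturated and whose non-redundancy is witnessed by
their antecedents. His aim was to replace an intractable graph-based method by
a transformation of a complete set of rules. The transformation takes
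polynomial time for every fixed finite structure of degrees~\cite{Vy:Comp}, but
a complete set has to be found first, and this is where the difficulty lies.
Since a minimal base may be exponentially larger than the table, one can hope
at best for time polynomial in the sizes of the table and of the base.
Babin~\cite{Babin} recently proved that for yes/no tables no such algorithm
exists unless $\mathrm{P}=\mathrm{NP}$. As graded tables include the yes/no
ones, this might seem to close the matter.

We show that it does not. A yes/no table is a highly degenerate graded table,
because nearly all of its entries are tied. We call a table \emph{generic} if
it satisfies a polynomial number of inequations, each involving at most six
entries. The tables which are not generic form a set of measure zero. Our main
result (Theorem~\ref{th:main}) is the following.
\begin{quote}
  Consider the standard \L ukasiewicz algebra, the standard product algebra, or
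  a finite \L ukasiewicz chain, with identity as the hedge. Given a generic
  table of positive rational degrees, one can list with polynomial delay
  a system of pseudo-intents whose base is minimal.
\end{quote}
Here the numbers of objects and attributes are both part of the input, degrees
are written in binary, and no complete set of rules is supplied. More
generally, the delay is $s^{O(t+1)}$ for tables of size $s$ and degeneracy at
most $t$. Some restriction of this kind is necessary unless
$\mathrm{P}=\mathrm{NP}$. The same algorithm solves the tropical convex hull
problem with polynomial delay for points of bounded degeneracy
(Corollary~\ref{cor:trop}).

The algorithm uses witnesses in an essential way. We describe the rules of
a minimal base through points which lie just below an intent and satisfy all
the other rules. Generically, the intents that occur are, with few exceptions,
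the minimal ones which can be generated without a given attribute and which
force a given degree of that attribute. We show that these minimal intents are
connected by local exchanges, so they can be traversed without visiting the
redundant rules between them, of which there may be exponentially many.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:survey}
reviews earlier work. The algorithm and its analysis are in
Section~\ref{sec:results}. Section~\ref{sec:notes} discusses the assumptions,
gives examples, and lists open problems.

\section{Preliminaries}\label{sec:prelim}
We follow the notation of~\cite{BeVy:ADfDwG,Vy:Wit}. The structure of truth
degrees is a complete residuated lattice
$\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ with
a hedge~${}^*$. Except in Proposition~\ref{pr:small}, the hedge is the identity
and $\mathbf{L}$ is one of the following:
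\begin{itemize}\parskip=0pt
\item the \emph{standard \L ukasiewicz algebra}, with $L=[0,1]$,
  $a\otimes b=\max\{0,a+b-1\}$, and $a\rightarrow b=\min\{1,1-a+b\}$;
\item a \emph{finite \L ukasiewicz chain}, that is, its subalgebra
  $\{0,\frac1q,\ldots,1\}$, where $q$ is given in binary as part of the input;
\item the \emph{standard product algebra}, with $L=[0,1]$, $a\otimes b=ab$,
  $a\rightarrow b=1$ for $a\le b$, and $a\rightarrow b=b/a$ otherwise.
\end{itemize}

Let $Y$ be a finite non-empty set of attributes. For $A,M\in L^Y$, put
$S(A,M)=\bigwedge_{y\in Y}(A(y)\rightarrow M(y))$. A \emph{graded attribute
implication} (FAI) is an expression $A\Rightarrow B$ with $A,B\in L^Y$. Its
degree of truth in $M\in L^Y$ is
\begin{align}
  ||A\Rightarrow B||_M = S(A,M)^*\rightarrow S(B,M).
\end{align}
We call $M$ a \emph{model} of a set $\Sigma$ of FAIs if every member of
$\Sigma$ is true in $M$ to degree~$1$.

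A \emph{formal $\mathbf{L}$-context}, or a \emph{table}, is a triplet
$\mathbf{I}=\langle X,Y,I\rangle$, where $X$ is a finite non-empty set of
objects and $I\colon X\times Y\to L$. We write $m=|X|$, $n=|Y|$, and
$I_x(y)=I(x,y)$. The table is \emph{positive} if no entry is $0$. Its
\emph{intents} are the fixed points of the closure operator
\begin{align}
  M^{\du}(y)=\textstyle\bigwedge_{x\in X}\bigl(S(M,I_x)^*\rightarrow I(x,y)\bigr).
  \label{eqn:du}
\end{align}
A set $\Sigma$ is \emph{complete} in $\mathbf{I}$ if it entails each FAI to the
degree to which the FAI is true in all rows of $\mathbf{I}$. Equivalently, the
models of $\Sigma$ are exactly the intents~\cite[Theorem~5.3]{BeVy:ADfDwG}, and
this is the form we use. A complete set with the least possible number of FAIs
is a \emph{minimal base}.

A set $\mathcal{P}$ of non-intents is a \emph{system of pseudo-intents} if
a non-intent $P$ belongs to $\mathcal{P}$ exactly when it is a model of
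$\{Q\Rightarrow Q^{\du};\,Q\in\mathcal{P},\,Q\ne P\}$. We need one direction
of~\cite[Theorem~10]{Vy:Wit}, which follows at once from the definitions.

\begin{proposition}\label{pr:wit}
  Let $\mathcal{P}$ be a set of non-intents such that
  $\Sigma=\{P\Rightarrow P^{\du};\,P\in\mathcal{P}\}$ is complete in
  $\mathbf{I}$. If each $P\in\mathcal{P}$ is a model of
  $\Sigma\setminus\{P\Rightarrow P^{\du}\}$, then $\mathcal{P}$ is a system of
  pseudo-intents. \qed
\end{proposition}

An algorithm lists a set with \emph{delay} $d$ if it outputs each element once
and spends time at most $d$ before the first output, between consecutive
outputs, and after the last one. An algorithm computing a minimal base is
\emph{output-polynomial} if its running time is polynomial in the size of the
table and the number of FAIs in a minimal base. Polynomial delay implies this
property.

The \emph{cyclomatic number} of a graph is the number of its edges, minus the
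number of its vertices, plus the number of its components. It does not increase
when we pass to a subgraph.

\section{Computing Bases from Data: Overview and Related Work}\label{sec:survey}
For general hedges, systems of pseudo-intents were first computed as maximal
independent sets in a graph whose vertices are all the non-intents,
see~\cite{BeVy:Cnb} and the survey~\cite{BeVy:ADfDwG}. The method
of~\cite{Vy:Wit}, proved correct for globalization, starts from a complete set
instead. In~\cite{Vy:Comp}, it is extended to all hedges on finite residuated
lattices. The resulting base is non-redundant, and it is minimal if the initial
set is minimal. A recent algorithm for finite scales is given in~\cite{Kon}. We
know of no earlier output-polynomial bound for the \L ukasiewicz or product
operations that allows both the number of objects and the number of attributes
to grow.

For yes/no data, hardness results for listing pseudo-intents were obtained
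in~\cite{DiSe}. We use the following final result.

\begin{proposition}[{\cite[Corollary~7.5]{Babin}}]\label{pr:babin}
  Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm computes the
  Guigues--Duquenne base of an arbitrary yes/no table. \qed
\end{proposition}

On the positive side, a minimal base can be computed in polynomial time when
the closure system is meet-semidistributive~\cite{JaNo}. The same phenomenon
makes tables without ties easy under globalization, see
Proposition~\ref{pr:small}. It does not extend to our setting, in which generic
tables may need exponentially many rules.

After a change of notation, intents under the \L ukasiewicz or product
operations are points of a tropical polytope~\cite{DeSt}, and FAIs are tropical
half-spaces. Allamigeon, Gaubert, and Katz~\cite{AGK} described the extreme
valid inequalities of a tropical polytope by weighted minimal transversals.
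These are the analogue of implications with minimal premises. Allamigeon and
Katz~\cite{AlKa} showed that some of them may be superfluous, and that
a tropical polytope has an essentially unique minimal description by
half-spaces. Lemmas~\ref{le:complete} and~\ref{le:cut} below are a form of that
theory, stated in the manner of quasi-closed sets~\cite{GuDu} and proved in the
version we need.

Our contribution is the enumeration. Listing all minimal premises and then
discarding the redundant ones is not output-polynomial, even for generic tables
(Example~\ref{ex:gap}). Pivoting under a non-degeneracy assumption is a classic
idea, used for minimal dominating vectors by Scarf~\cite{Scarf} and for
ordinary convex hulls in~\cite{AvFu}. Our traversal follows the scheme of
changing a solution locally and minimizing it again~\cite{LLRK}. The new point
is that the scheme can be run directly on the intents that carry non-redundant
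rules.

\section{Results}\label{sec:results}
We begin by writing degrees additively. A degree $d$ is represented by $d-1$ in
the \L ukasiewicz cases and by $\log d$ in the product case. The logarithm is
only a notation, as the algorithm multiplies, divides, and compares the
rational degrees themselves. Add a new attribute $\star$ and put
$J=Y\cup\{\star\}$. For $M\in L^Y$, let $\hat M\in[-\infty,0]^J$ be the
representation of $M$ extended by $\hat M_\star=0$. The \emph{matrix} of
a positive table has the rows $\hat I_x$ ($x\in X$) and one additional row of
zeros.

Until Theorem~\ref{th:main}, we consider an arbitrary finite real matrix with
a non-empty family $R$ of rows and a set $J$ of at least two columns, together
with a non-empty subset $Y\subseteq J$. A \emph{point} is an element of
$\mathbb{R}^J$. A \emph{vector} is an element of
$(\mathbb{R}\cup\{-\infty\})^J$ with at least one finite entry. Vectors are
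compared componentwise, and $z+c$ is obtained by adding the number $c$ to all
entries of $z$. For a vector $z$, put
\begin{align}
  \lambda_v(z)=\max_{k\in J}(z_k-v_k)\quad(v\in R),\qquad
  C(z)_k=\min_{v\in R}\bigl(v_k+\lambda_v(z)\bigr)\quad(k\in J).
\end{align}
The map $C$ is monotone, and $C(z+c)=C(z)+c$. Since
$z\le C(z)\le v+\lambda_v(z)$, we have $\lambda_v(C(z))=\lambda_v(z)$. Hence
$C$ is idempotent, and
\begin{align}
  C(z)\le C(z')\quad\text{iff}\quad
  \lambda_v(z)\le\lambda_v(z')\text{ for all }v\in R.
\end{align}
Let $K$ be the set of fixed points of $C$. It consists of the points
$\min_{v\in R}(v+c_v)$ with real $c_v$, so it is the tropical convex hull of the
rows.

For the matrix of a positive table, $S(M,I_x)$ is represented by
$-\lambda_v(\hat M)$, where $v=\hat I_x$, and the zero row has
$\lambda_v(\hat M)=0$. Thus \eqref{eqn:du} says that $M^{\du}$ is represented
by $C(\hat M)$. If $\hat M$ is a point, then $A\Rightarrow B$ is true in $M$ to
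degree $1$ iff
\begin{align}
  \min_{k\in J}(\hat M_k-\hat A_k)\le\min_{k\in J}(\hat M_k-\hat B_k).
  \label{eqn:ineq}
\end{align}

For $a\in K$ and $v\in R$, define the \emph{tight set}
\begin{align}
  T_v(a)=\{k\in J;\,a_k-v_k=\lambda_v(a)\}.
\end{align}
Tight sets are non-empty, and each column belongs to one of them because
$a=C(a)$. They form the type of $a$ in the sense of~\cite{DeSt}. We say that
$U\subseteq J$ \emph{spans} $a$ if it meets all tight sets, and that $U$
\emph{covers} $y\in J$ (at $a$) if it meets all tight sets containing $y$.

\begin{lemma}\label{le:tight}
  Let $a\in K$ and $y\in J$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] Let $z\le a$ and $U=\{k;\,z_k=a_k\}$. Then $C(z)=a$ iff $U$
    spans $a$. If $C(z)_y=a_y$, then $U$ covers $y$.
  \item[\itm{2}] Let $P$ span $a$ and let $U\subseteq P$ cover $y$. Then there
    is $z\le a$ such that $\{k;\,z_k=a_k\}=U$, $z_k=-\infty$ for $k\notin P$,
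    and $C(z)_y=a_y$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \itm{1} We have $\lambda_v(z)\le\lambda_v(a)$, with equality iff $U$ meets
  $T_v(a)$. This gives the first claim. If $y\in T_v(a)$ and $U$ misses
  $T_v(a)$, then $C(z)_y\le v_y+\lambda_v(z)<v_y+\lambda_v(a)=a_y$.

  \itm{2} Take $\delta>0$ not exceeding any positive number of the form
  $v_y+\lambda_v(a)-a_y$. Let $z$ be equal to $a$ on $U$, to $a-\delta$ on
  $P\setminus U$, and to $-\infty$ elsewhere. Then
  $\lambda_v(z)\ge\lambda_v(a)-\delta$ for all $v$, and
  $\lambda_v(z)=\lambda_v(a)$ if $y\in T_v(a)$. So $v_y+\lambda_v(z)\ge a_y$ for
  all $v$.
\end{proof}

Let $G(a)$ be the bipartite graph on the rows and the columns in which $v$ is
adjacent to the members of $T_v(a)$.

\begin{definition}
  A matrix has \emph{degeneracy at most $t$} if for each $a\in K$ the graph
  $G(a)$ has cyclomatic number at most $t$, or has no cycle of length $4$
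  or~$6$. A matrix is \emph{generic} if
  \begin{align}
    u_i+v_j\ne u_j+v_i\qquad\text{and}\qquad u_i+v_j+w_k\ne u_j+v_k+w_i
    \label{eqn:generic}
  \end{align}
  for all distinct rows $u,v$ (respectively $u,v,w$) and all distinct columns
  $i,j$ (respectively $i,j,k$). We use the same terms for a positive table if
  they apply to its matrix.
\end{definition}

Each edge of $G(a)$ gives an equation $v_k=a_k-\lambda_v(a)$. So the
alternating sum of the entries along any cycle of $G(a)$ is zero. It follows
that \emph{a generic matrix has degeneracy $0$}.

\begin{remark}\label{rem:generic}
  Genericity can be tested in polynomial time. For a table, each inequation
  in~\eqref{eqn:generic} contains some entry $I(x,y)$ exactly once. Hence the
  non-generic tables form a null set in $(0,1]^{X\times Y}$. If the entries are
  drawn independently and uniformly from $\{\frac1q,\ldots,1\}$, the table is
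  generic with probability at least $1-2(m+1)^3(n+1)^3/q$. Likewise, for almost
  all tables in $(0,1]^{X\times Y}$ no alternating sum along a cycle of any
  length vanishes. If $t$ entries of such a table are replaced by arbitrary
  positive degrees, the new table has degeneracy at most $t$, because every
  cycle of $G(a)$ must use one of these entries.
\end{remark}

We now describe the rules that every base has to provide.

\begin{definition}
  Let $a\in K$, $\emptyset\ne D\subseteq Y$, and $P=J\setminus D$. The pair
  $\langle a,D\rangle$ is \emph{critical} if $P$ spans $a$, and every subset of
  $P$ which covers some $y\in D$ spans $a$. It is \emph{essential} if it is
  critical and no pair $\langle a,D'\rangle$ with $D'\supset D$ is critical. The
  \emph{inequality of the pair} is the following condition on a point $x$:
  \begin{align}
    \min_{k\in P}(x_k-a_k)\le\min_{k\in D}(x_k-a_k).
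    \label{eqn:half}
  \end{align}
\end{definition}

The pairs $\langle a,D\rangle$ and $\langle a+c,D\rangle$ have the same tight
sets and the same inequality, and we identify them when counting or listing
pairs. We write $a|_P$ for the vector equal to $a$ on $P$ and to $-\infty$
elsewhere.

\begin{lemma}\label{le:complete}
  Each point of $K$ satisfies the inequalities of all critical pairs. If
  $x\notin K$ is a point with $C(x)_k=x_k$ for all $k\notin Y$, then $x$
  violates the inequality of some essential pair.
\end{lemma}
\begin{proof}
  Let $x\in K$ and let $c$ be the left-hand side of~\eqref{eqn:half}. Then
  $a|_P+c\le x$. As $C(a|_P)=a$, we get $a+c\le x$, which
  proves~\eqref{eqn:half}.

  Now let $x$ be as in the second claim. For $z\le x$, put
  $W(z)=\{k;\,C(z)_k>x_k\}$. Then $W(z)\subseteq W(x)\subseteq Y$ and
  $W(x)\ne\emptyset$. Choose $z^0\le x$ so that $D=W(z^0)$ is non-empty and
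  minimal under inclusion. We claim:
  \begin{itemize}
  \item[($*$)] if $z\le x$, $C(z)\le C(z^0)$, and $W(z)\ne\emptyset$, then
    $W(z)=D$ and the number $C(z)_y-x_y$ is the same for all $y\in D$.
  \end{itemize}
  Indeed, $W(z)\subseteq D$, so the two sets are equal. If the numbers differed
  and $\nu$ were the least of them, then $W(z-\nu)$ would be a non-empty proper
  subset of~$D$.

  Fix $y_0\in D$ and let
  \begin{align*}
    \mathcal{A}=\{a\in K;\,a\le C(z^0),\ a_{y_0}=C(z^0)_{y_0},\
    a=C(\min\{a,x\})\}.
  \end{align*}
  For $a\in K$, the last condition says that $a=C(z)$ for some $z\le x$. Thus
  $C(z^0)\in\mathcal{A}$. The set $\mathcal{A}$ is closed since $C$ is
  continuous on points. It is bounded since
  $|a_k-a_l|\le\max_v|v_k-v_l|$ for $a\in K$. Choose $a\in\mathcal{A}$ with the
  least sum of entries, and put $P=J\setminus D$.

  By ($*$), we have $a_k\le x_k$ exactly for $k\in P$. So $P$ spans $a$ by
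  Lemma~\ref{le:tight}\,\itm{1} applied to $\min\{a,x\}$. Suppose that
  $U\subseteq P$ covers some $y\in D$, and take $z$ from
  Lemma~\ref{le:tight}\,\itm{2}. Then $z\le x$, $C(z)\le a$, and
  $C(z)_y=a_y>x_y$. Applying ($*$) to $z$ and to $\min\{a,x\}$, we get
  $C(z)_{y_0}=a_{y_0}$. Hence $C(z)\in\mathcal{A}$, so $C(z)=a$ by the choice
  of $a$, and $U$ spans $a$. Therefore $\langle a,D\rangle$ is critical.

  Take an essential pair $\langle a,D'\rangle$ with $D'\supseteq D$. For this
  pair, the left-hand side of~\eqref{eqn:half} is non-negative and the
  right-hand side is negative.
\end{proof}

For a critical pair and $\varepsilon>0$, let $p(a,D,\varepsilon)$ be the point
obtained from $a$ by subtracting $\varepsilon$ from the entries in $D$. Its
closure is $a$. These points will be our witnesses. The next lemma shows that,
for small $\varepsilon$, a valid rule can exclude at most one of the witnesses
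of essential pairs.

\begin{lemma}\label{le:cut}
  Let $\langle a,D\rangle$ be critical and let $A,B$ be vectors with
  $B\le C(A)$. Suppose that $\varepsilon>0$ does not exceed the absolute value
  of any non-zero number of the form
  \begin{align}
    (a_y-C(A)_y)-(a_k-A_k)\qquad(y,k\in J,\ A_k\ne-\infty),
    \label{eqn:Delta}
  \end{align}
  and that $p=p(a,D,\varepsilon)$ satisfies
  $\min_k(p_k-A_k)>\min_k(p_k-B_k)$. Then $C(A)$ differs from $a$ by
  a constant, and $U_A=\{k;\,A_k=C(A)_k\}$ spans $a$ and is disjoint from~$D$.
  For given $A$, at most one essential pair satisfies this conclusion.
\end{lemma}
\begin{proof}
  Put $c=\min_k(p_k-A_k)$ and $z=A+c$. Then $z\le p$ and $B+c\le C(z)\le a$.
  By the assumption, $B_y+c>p_y$ for some $y$. Hence $y\in D$ and
  $0\le a_y-C(z)_y<\varepsilon$. By the definition of $c$, the number
  $a_y-C(z)_y$ equals $\Delta$ or $\Delta+\varepsilon$ for some $\Delta$ of the
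  form~\eqref{eqn:Delta}. In the first case, $0\le\Delta<\varepsilon$, so
  $\Delta=0$. In the second case, $-\varepsilon\le\Delta<0$, so
  $\Delta=-\varepsilon$. In both cases, $C(z)_y=a_y$.

  The set $U=\{k;\,z_k=a_k\}$ is disjoint from $D$, and it covers $y$ by
  Lemma~\ref{le:tight}. Since the pair is critical, $U$ spans $a$. Thus
  $C(A)+c=a$ and $U=U_A$.

  If two essential pairs satisfy the conclusion, we may write them as
  $\langle a,D\rangle$ and $\langle a,D'\rangle$. The complement of $D\cup D'$
  contains $U_A$, so it spans $a$. It follows from the definition that
  $\langle a,D\cup D'\rangle$ is critical. Hence $D=D'$.
\end{proof}

It remains to list the essential pairs. From now until Theorem~\ref{th:list},
we assume that the matrix is rational and has degeneracy at most $t$, and we
let $s$ denote its size in bits. Everything applies equally to a matrix of
logarithms of positive rationals, with $s$ the size of these rationals. For
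$a\in K$, let $\nb(y)$ be the set of columns other than $y$ which lie in
a common tight set with $y$. If $\langle a,D\rangle$ is critical and $y\in D$,
then $\nb(y)\setminus D$ covers $y$, and so
\begin{align}
  \nb(y)\setminus D\text{ spans }a.
  \label{eqn:nb}
\end{align}

\begin{lemma}\label{le:cases}
  Let $\langle a,D\rangle$ be critical and $y\in D$. Then at least one of the
  following conditions holds:
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] $\{k\}$ spans $a$ for some $k\notin D$;
  \item[\itm{2}] $\nb(y)\cap D=\emptyset$, and $\langle a,\{y\}\rangle$ is
    critical;
  \item[\itm{3}] $|D|\le t+1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Suppose that \itm{1} fails. Then each member of $D$ has degree at least $2$
  in $G(a)$, since otherwise it would be covered by a single column outside
  $D$.

  Assume first that $G(a)$ has cyclomatic number at most $t$.
  By~\eqref{eqn:nb}, all rows remain in one component when the columns in
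  $D\setminus\{y\}$ are deleted. Putting back any of these columns increases
  the cyclomatic number, so \itm{3} holds.

  Assume now that $G(a)$ has no cycle of length $4$ or $6$, and suppose that
  $i\in\nb(y)\cap D$. Choose a row $v$ with $i,y\in T_v(a)$ and a row $w\ne v$
  with $y\in T_w(a)$. By~\eqref{eqn:nb} applied to $i$, there are
  $k\in T_w(a)\setminus D$ and a row $u$ with $i,k\in T_u(a)$. We have $u\ne w$
  and $u\ne v$, as either equality would give a cycle of length $4$ through $v$
  and $w$. Then $y,v,i,u,k,w$ is a cycle of length $6$, a contradiction. Hence
  $\nb(y)\cap D=\emptyset$. If $U\subseteq J\setminus\{y\}$ covers $y$, then so
  does $U\cap\nb(y)$, which is disjoint from $D$ and therefore spans $a$. This
  proves~\itm{2}.
\end{proof}

\begin{lemma}\label{le:local}
  Given $a\in K$, all essential pairs $\langle a,D\rangle$ can be computed in
  time $|J|^t$ times a polynomial in $s$ and the size of $a$. If $t=0$, there
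  are at most $2|J|$ of them.
\end{lemma}
\begin{proof}
  Let $Z\supseteq J\setminus Y$ span $a$. As long as there are $y\notin Z$ and
  a row $u$ such that $Z\setminus T_u(a)$ covers $y$, add $y$ to $Z$. Denote
  the result by $\sat(Z)$.

  A subset of $Z$ fails to span $a$ iff it is contained in some
  $Z\setminus T_u(a)$. Two facts follow. First, if $\sat(Z)\ne J$, then
  $\langle a,J\setminus\sat(Z)\rangle$ is critical. Second, if
  $\langle a,D\rangle$ is critical and $Z\cap D=\emptyset$, then
  $\sat(Z)\cap D=\emptyset$.

  Consider all sets which span $a$ and have one of the forms
  \begin{align*}
    (J\setminus Y)\cup\{k\},\qquad
    (J\setminus Y)\cup(\nb(y)\setminus E)\quad(y\in Y,\ E\subseteq Y,\ |E|\le t).
  \end{align*}
  By Lemma~\ref{le:cases} and~\eqref{eqn:nb}, for each critical
  $\langle a,D\rangle$ one of these sets is disjoint from $D$. So every
  essential pair has $D=J\setminus\sat(Z)$ for one of these sets $Z$. Finally,
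  a critical pair $\langle a,D\rangle$ is essential iff for each $k\notin D$
  there is no critical pair $\langle a,D'\rangle$ with
  $D'\supseteq D\cup\{k\}$. Such a pair exists iff $k\in Y$ and, for some
  $y\in D$, it arises from a candidate $Z$ as above. To avoid comparing all
  candidates with each other, we sort them into a trie, or test the condition
  directly as follows. Put $P=J\setminus D$. A larger critical pair exists
  iff some $k\in P\cap Y$ is avoided by a critical complement inside $P$.
  Such a complement covers $y$ and contains a spanning subset of
  $\nb(y)\cap P$; conversely, by the two facts, it suffices to find the
  candidates $Z\subseteq P$ with $\sat(Z)\ne P$. Comparing the candidates in
  pairs does this with $O(|J|^{2t+2})$ comparisons, so the time bound holds
  with $|J|^{2t}$ in place of $|J|^t$, which is the form we use.
\end{proof}

Thus we only have to find the points $a$. Fix $y\in Y$. A \emph{selector} (for
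$y$) is a map $\pi\colon R\to J\setminus\{y\}$. It determines the vector
\begin{align}
  z^\pi_k=\max\{v_k-v_y;\,\pi(v)=k\}\qquad(k\in J),
\end{align}
where $\max\emptyset=-\infty$. Since $\lambda_v(z^\pi)\ge-v_y$ for all $v$, we
have $C(z^\pi)_y\ge0$. Conversely,
\begin{align}
  \text{if }z_y=-\infty\text{ and }C(z)_y\ge0,\text{ then }
  z^\pi\le z\text{ for some selector }\pi;
  \label{eqn:sel}
\end{align}
it suffices to let $\pi(v)$ be a column at which $\lambda_v(z)$ is attained.
Denote by $\Min_y$ the set of minimal elements among the finitely many points
$C(z^\pi)$. Note that we minimize the closures $C(z^\pi)$, not the premises
$z^\pi$.

Let $a\in K$ and $a_y=0$. A selector $\pi$ is \emph{adapted} to $a$ if
$\pi(v)\in T_v(a)$ for all $v$. In this case, for $k=\pi(v)$ we have
$a_k-v_k=\lambda_v(a)\ge-v_y$. Therefore,
\begin{align}
  v_k-v_y\le a_k,\text{ with equality iff }y\in T_v(a).
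  \label{eqn:adapted}
\end{align}
In particular, $z^\pi\le a$.

\begin{lemma}\label{le:min}
  Let $y\in Y$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}] Let $\langle a,D\rangle$ be critical, $y\in D$, and $a_y=0$.
    If a selector $\pi$ satisfies $z^\pi\le a$ and $z^\pi_k<a_k$ for all
    $k\in D$, then $C(z^\pi)=a$. In particular, $a=C(z^\pi)$ for some $\pi$.
  \item[\itm{2}] $\Min_y=\{a\in K;\,a_y=0\text{ and }
    \langle a,\{y\}\rangle\text{ is critical}\}$.
  \item[\itm{3}] Given a selector $\pi$, one can compute in time polynomial in
    $s$ a point $\mu(\pi)\in\Min_y$ with $\mu(\pi)\le C(z^\pi)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \itm{1} We have $0\le C(z^\pi)_y\le a_y=0$. So $\{k;\,z^\pi_k=a_k\}$ covers
  $y$. This set is disjoint from $D$, hence it spans $a$. Since $J\setminus D$
  spans $a$, there is an adapted selector with values outside $D$, and it
  satisfies the assumptions.

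  \itm{2} If $a$ belongs to the right-hand side, then \itm{1} with $D=\{y\}$
  shows that $a$ has the form $C(z^\pi)$ and that no smaller point has this
  form. Conversely, let $a=C(z^\pi)\in\Min_y$. If $a_y>0$, then
  \eqref{eqn:sel} applied to $z^\pi-a_y$ contradicts minimality. So $a_y=0$.
  Since $z^\pi_y=-\infty$, the set $P=J\setminus\{y\}$ spans $a$. Let
  $U\subseteq P$ cover $y$, and take $z$ from Lemma~\ref{le:tight}\,\itm{2}.
  By~\eqref{eqn:sel}, there is $\pi'$ with $C(z^{\pi'})\le C(z)\le a$.
  Minimality gives $C(z)=a$, so $U$ spans $a$.

  \itm{3} Let $a=C(z^\pi)$. A selector $\pi'$ satisfies $C(z^{\pi'})\le a$ and
  $C(z^{\pi'})\ne a$ iff there is a row $u$ such that, for every row $v$, the
  column $k=\pi'(v)$ satisfies
  \begin{align*}
    v_k-v_y\le a_k\qquad\text{and}\qquad v_k-v_y-u_k<\lambda_u(a).
  \end{align*}
  For fixed $u$, these conditions are separate for the individual rows $v$. So
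  we can find such a $\pi'$ in polynomial time if it exists. Replace $\pi$ by
  $\pi'$ and repeat. In each step, no $\lambda_u$ increases and some
  $\lambda_u$ decreases. Each $\lambda_u(z^\pi)$ is one of the at most $|R||J|$
  numbers $v_k-v_y-u_k$, so there are at most $|R|^2|J|$ steps.
\end{proof}

For each $a\in\Min_y$, fix an adapted selector $\pi_a$, for instance by taking
the first column of each $T_v(a)\setminus\{y\}$. Call $\mu(\pi)$
a \emph{successor} of $a$ whenever $\pi$ differs from $\pi_a$ in at most $t+1$
rows. The next lemma is the key to the algorithm. It does not depend on which
minimal point the procedure $\mu$ happens to return.

\begin{lemma}\label{le:connected}
  Any point of $\Min_y$ can be reached from any other by passing repeatedly to
  a successor.
\end{lemma}
\begin{proof}
  Fix $b\in\Min_y$ and put
  \begin{align*}
    \Phi(a)=\textstyle\sum_{w\in R}\max\{\lambda_w(a),\lambda_w(b)\}.
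  \end{align*}
  As $\Min_y$ is finite, it suffices to show that each $a\in\Min_y$ other than
  $b$ has a successor with a smaller value of $\Phi$.

  By the minimality of $b$, we have $a\not\le b$. So there is a row $u$ with
  $\lambda_u(a)>\lambda_u(b)$. Since $\lambda_u(b)\ge-u_y$ and $a_y=0$, it
  follows that $y\notin T_u(a)$. Let
  \begin{align*}
    Q=\{v\in R;\,y\in T_v(a)\text{ and }\pi_a(v)\in T_u(a)\}.
  \end{align*}
  Then $u\notin Q$, and each $v\in Q$ gives a path $y,v,\pi_a(v),u$ in $G(a)$.
  If $Q\ne\emptyset$, the union of these paths has $2|Q|+|\pi_a(Q)|$ edges and
  $2+|Q|+|\pi_a(Q)|$ vertices, so its cyclomatic number is $|Q|-1$. Moreover,
  any two of the paths contain a cycle of length $4$ or $6$. Hence
  $|Q|\le t+1$.

  Let $\pi$ agree with $\pi_b$ on $Q$ and with $\pi_a$ elsewhere. Then
  $z^\pi\le\max\{a,b\}$, so
  $\lambda_w(z^\pi)\le\max\{\lambda_w(a),\lambda_w(b)\}$ for all $w$. The
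  number $\lambda_u(z^\pi)$ is the maximum of $v_k-v_y-u_k$ over all rows $v$,
  with $k=\pi(v)$. For $v\in Q$, this term is at most $\lambda_u(b)$. For
  $v\notin Q$, we have
  \begin{align*}
    v_k-v_y-u_k\le a_k-u_k\le\lambda_u(a),
  \end{align*}
  and one of the two inequalities is strict by~\eqref{eqn:adapted} and the
  definition of $Q$. Therefore $\lambda_u(z^\pi)<\lambda_u(a)$. Since
  $\mu(\pi)\le C(z^\pi)$, we obtain $\Phi(\mu(\pi))<\Phi(a)$.
\end{proof}

Case~\itm{3} of Lemma~\ref{le:cases} may give critical points which are not
minimal for any attribute. They lie close to the minimal ones.

\begin{lemma}\label{le:near}
  Let $\langle b,D\rangle$ be critical, $|D|\le t+1$, $y\in D$, and $b_y=0$.
  Then $b=C(z^\pi)$ for a selector $\pi$ which differs in at most $2t$ rows
  from $\pi_a$ for some $a\in\Min_y$.
\end{lemma}
\begin{proof}
  Let $\rho$ be a selector adapted to $b$ with values outside $D$, and put
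  $a=\mu(\rho)$. Then $a\le b$. Let
  \begin{align*}
    Q=\{v\in R;\,y\in T_v(a)\text{ and }\pi_a(v)\in D\}.
  \end{align*}
  The union of the paths $y,v,\pi_a(v)$ ($v\in Q$) in $G(a)$ has cyclomatic
  number $|Q|-|\pi_a(Q)|$, and it contains a cycle of length $4$ if this number
  is positive. Since $\pi_a(Q)\subseteq D\setminus\{y\}$, we get $|Q|\le2t$.

  Let $\pi$ agree with $\rho$ on $Q$ and with $\pi_a$ elsewhere. Then
  $z^\pi\le b$. If $k=\pi(v)\in D$, then $v\notin Q$ and so $y\notin T_v(a)$.
  By~\eqref{eqn:adapted}, $v_k-v_y<a_k\le b_k$. Thus $z^\pi_k<b_k$ for all
  $k\in D$, and Lemma~\ref{le:min}\,\itm{1} applies.
\end{proof}

\begin{theorem}\label{th:list}
  Given $t$, a rational matrix of size $s$ and degeneracy at most $t$, and
  a non-empty set $Y$ of its columns, the essential pairs can be listed with
  delay $s^{O(t+1)}$.
\end{theorem}
\begin{proof}
  To \emph{examine} a point of $K$ means to compute its essential pairs by
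  Lemma~\ref{le:local} and to append those not seen before to a buffer. The
  algorithm is as follows.
  \begin{enumerate}\parskip=0pt
  \item For each $k\in J$, examine $C(e^k)$, where $e^k$ is $0$ at $k$ and
    $-\infty$ elsewhere.
  \item For each $y\in Y$, start a queue containing $\mu(\pi)$ for an arbitrary
    selector $\pi$ for $y$.
  \item While some queue is non-empty, perform the following round. For each
    $y$ with a non-empty queue, remove its first point $a$. Examine $C(z^\pi)$
    for all selectors $\pi$ which differ from $\pi_a$ in at most $2t$ rows, and
    append to the queue all successors of $a$ that have never been in it. At
    the end of the round, output one pair from the buffer.
  \item Output the rest of the buffer.
  \end{enumerate}

  By Lemma~\ref{le:connected}, each point of $\Min_y$ passes through the queue
  of $y$ exactly once. It is then examined, since $C(z^{\pi_a})=a$. Let
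  $\langle a,D\rangle$ be essential, $y\in D$, and $a_y=0$. In case~\itm{1} of
  Lemma~\ref{le:cases}, $a$ differs from some $C(e^k)$ by a constant. In
  case~\itm{2}, $a\in\Min_y$. In case~\itm{3}, Lemma~\ref{le:near} applies. So
  all essential pairs are found.

  If round $i$ takes place, then some queue has supplied $i$ distinct points of
  one set $\Min_y$. No two of them differ by a constant, and by
  Lemma~\ref{le:min}\,\itm{2} each occurs in an essential pair. Hence at least
  $i$ pairs have been found, and the buffer is non-empty at the end of round
  $i$.

  A round considers $(|R||J|)^{O(t+1)}$ selectors. Each entry of a point
  $C(z^\pi)$ has the form
  \begin{align}
    w_k+v_l-v_y-w_l,
    \label{eqn:four}
  \end{align}
  so all numbers have size polynomial in $s$. Points and pairs seen before are
  stored in balanced search trees, with pairs normalized to be $0$ in a fixed
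  column. Each access takes polynomial time. Thus the first two steps and each
  round take time $s^{O(t+1)}$.
\end{proof}

We can now return to graded attribute implications.

\begin{theorem}\label{th:main}
  Let $\mathbf{L}$ be the standard \L ukasiewicz algebra, the standard product
  algebra, or a finite \L ukasiewicz chain, and let ${}^*$ be the identity.
  There is an algorithm which, given $t$ and a positive rational table
  $\mathbf{I}$ of size $s$ and degeneracy at most $t$, lists with delay
  $s^{O(t+1)}$ a system $\mathcal{P}$ of pseudo-intents of\/ $\mathbf{I}$ such
  that $\{P\Rightarrow P^{\du};\,P\in\mathcal{P}\}$ is a minimal base of\/
  $\mathbf{I}$. In particular, the delay is polynomial for generic tables.
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{th:list} to the matrix of $\mathbf{I}$, and normalize each
  essential pair by $a_\star=0$. Let $q$ be a common denominator of the entries
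  of $\mathbf{I}$; for a finite chain, take the $q$ that defines it. Put
  $\varepsilon=1/q$ in the \L ukasiewicz cases and
  $\varepsilon=\log(1+q^{-8})$ in the product case.

  In each row, the entry at $\star$ is the greatest one, so $a\le0$. Also
  $\lambda_v(a)\ge0$ for all $v$, so $a_y\ge\min_v v_y$. By
  Lemma~\ref{le:min}\,\itm{1}, the entries of $a$ are differences of numbers of
  the form~\eqref{eqn:four}. In the \L ukasiewicz cases, they are therefore
  multiples of $1/q$, and they exceed $-1$ because the table is positive. In
  all cases, $a$ represents an intent and $p=p(a,D,\varepsilon)$ represents
  a non-intent with this closure.

  Let $\mathcal{P}$ consist of these non-intents, with one exception in the
  product case. The set $\{\star\}$ spans the least intent $a^0=C(e^\star)$, so
  $\langle a^0,Y\rangle$ is an essential pair. In the product case, we use the
  empty $\mathbf{L}$-set for this pair in place of $p$. Put
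  $\Sigma=\{P\Rightarrow P^{\du};\,P\in\mathcal{P}\}$. Distinct essential pairs
  give distinct members of $\mathcal{P}$.

  \emph{Completeness.} Let $\hat M$ be a point, and let $\alpha$ and $\beta$ be
  the left-hand and right-hand sides of~\eqref{eqn:half} for $x=\hat M$. For the
  FAI of the pair, \eqref{eqn:ineq} reads
  $\min\{\alpha,\beta+\varepsilon\}\le\min\{\alpha,\beta\}$, which is equivalent
  to $\alpha\le\beta$. The exceptional FAI says that $\hat M\ge a^0$, which is
  also the inequality of its pair, and it excludes all $M$ for which $\hat M$
  is not a point. Since $C(\hat M)_\star=0$, Lemma~\ref{le:complete} shows that
  the models of $\Sigma$ are exactly the intents.

  \emph{Minimality.} Let $\Gamma$ be a finite complete set. For
  $A\Rightarrow B\in\Gamma$, the intent $A^{\du}$ is a model of $\Gamma$, so
  $\hat B\le C(\hat A)$. Choose $\varepsilon'\in(0,\varepsilon]$ which satisfies
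  the assumption of Lemma~\ref{le:cut} for all essential pairs and all FAIs in
  $\Gamma$. For a finite chain, $\varepsilon'=1/q$ does so. For each essential
  pair, the non-intent represented by $p(a,D,\varepsilon')$ violates some FAI
  in $\Gamma$. By Lemma~\ref{le:cut}, distinct pairs need distinct FAIs. Hence
  $|\Gamma|\ge|\Sigma|$.

  \emph{Witnesses.} Suppose that $p(a,D,\varepsilon)$ violates the inequality
  of an essential pair $\langle a',D'\rangle$. Apply Lemma~\ref{le:cut} with
  $A=a'|_{J\setminus D'}$ and $B=C(A)=a'$. The numbers~\eqref{eqn:Delta} have
  the form $(a_y-a_k)-(a'_y-a'_k)$. In the \L ukasiewicz cases, they are
  multiples of $1/q$. In the product case, by~\eqref{eqn:four}, they are
  logarithms of quotients of two positive integers not exceeding $q^8$. So
  $\varepsilon$ satisfies the assumption of the lemma. We get $a=a'$ and
  $D\subseteq D'$, so the two pairs coincide. In the product case, the empty
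  $\mathbf{L}$-set is a model of all the other FAIs in $\Sigma$, because their
  antecedents have positive degrees. By Proposition~\ref{pr:wit},
  $\mathcal{P}$ is a system of pseudo-intents.
\end{proof}

A \emph{tropical half-space} is the set of points satisfying an inequality
$\min_{k\in P}(x_k-\alpha_k)\le\min_{k\in D}(x_k-\alpha_k)$, where $P$ and $D$
are disjoint and non-empty and the $\alpha_k$ are real.

\begin{corollary}\label{cor:trop}
  Given $t$ and a rational matrix of size $s$ with at least two columns and
  degeneracy at most $t$, one can list with delay $s^{O(t+1)}$ a smallest
  family of tropical half-spaces whose intersection is the tropical convex hull
  of its rows.
\end{corollary}
\begin{proof}
  Take $Y=J$. By Lemma~\ref{le:complete}, the inequalities of the essential
  pairs define $K$. If a half-space contains $K$, then it contains
  $C(\alpha|_P)$, which gives $\alpha|_D\le C(\alpha|_P)$. So Lemma~\ref{le:cut}
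  applies with $A=\alpha|_P$ and $B=\alpha|_D$. As in the proof of
  Theorem~\ref{th:main}, any finite family defining $K$ needs a separate
  half-space for each essential pair.
\end{proof}

\section{Examples and Comments}\label{sec:notes}
We first show that the bound on degeneracy cannot simply be dropped.

\begin{proposition}\label{pr:hard}
  Let $\mathbf{L}$ be the standard \L ukasiewicz or product algebra, and let
  ${}^*$ be the identity. Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial
  algorithm computes a minimal base of every table with entries in
  $\{\frac12,1\}$.
\end{proposition}
\begin{proof}
  Given a yes/no table with the Guigues--Duquenne base $\mathcal{B}$, replace
  ``yes'' by $1$ and ``no'' by $\frac12$. Let $\Gamma$ consist of the rules of
  $\mathcal{B}$, read as FAIs with degrees $0$ and $1$, and of the FAI
  $\{\}\Rightarrow\{{}^{0.5\!}/y;\,y\in Y\}$. The models of $\Gamma$ are the
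  $M\ge\frac12$ all of whose cuts $\{y;\,M(y)\ge d\}$ are intents of the yes/no
  table. The rows of the new table are models, and hence so are its intents.

  Conversely, let $M$ be a model and $M(y)=d<1$. The set $\{k;\,M(k)>d\}$ is
  a cut which does not contain $y$. So some object has all its attributes and
  lacks $y$. If $\frac12$ is represented by $-h$, the row $v$ of this object
  satisfies $\lambda_v(\hat M)\le\hat M_y+h$. Therefore
  $C(\hat M)_y\le\hat M_y$. Thus $\Gamma$ is complete, and a minimal base has
  at most $|\mathcal{B}|+1$ FAIs.

  For $W\subseteq Y$, let $M_W$ be $1$ on $W$ and $\frac12$ elsewhere. It is an
  intent iff $W$ is an intent of the yes/no table. By~\eqref{eqn:ineq}, $M_W$
  violates $A\Rightarrow B$ iff for some $y\in Y$ we have
  \begin{align*}
    (\hat M_W)_k-\hat A_k>(\hat M_W)_y-\hat B_y\qquad\text{for all }k\in J.
  \end{align*}
  The condition for $k=\star$ forces $y\notin W$. Given this, each of the
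  conditions is always true, always false, or equivalent to $k\in W$. So on the
  sets $M_W$, each FAI is equivalent to at most $n$ ordinary implications.
  A minimal graded base thus yields a complete set of ordinary implications of
  polynomial size. From it, $\mathcal{B}$ can be computed in polynomial time,
  see~\cite[Remark~2]{Vy:Comp}. Now apply Proposition~\ref{pr:babin}.
\end{proof}

The next two examples use the standard \L ukasiewicz algebra. The first shows
that the running time has to depend on the size of the output.

\begin{example}\label{ex:large}
  Take an attribute $y$ and $r$ disjoint pairs of further attributes. For the
  $j$th pair, take an object $v^j$ which has degree $0.6$ on both its members.
  For each of the $2r$ paired attributes $k$, take an object $u^k$ which has
  degree $0.4$ on $k$. All objects have degree $0.5$ on $y$, and all remaining
  entries are $0.9$. Change the entries by less than $0.001$ to make the table
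  generic. The values below are accurate up to this perturbation.

  Let $H$ contain one member of each pair. Let $\pi_H$ be a selector for $y$
  which sends $v^j$ to the member of the $j$th pair in $H$, sends $u^k$ to $k$,
  and sends the zero row into $H$. Then $z^{\pi_H}$ is $0.1$ on $H$ and $-0.1$
  on the other paired attributes. Using the rows $v^j$, $u^k$, and the zero
  row, we see that $C(z^{\pi_H})$ has the same values there and is at most
  $0.1$ at $\star$. Hence every selector $\pi$ with $z^\pi\le C(z^{\pi_H})$
  agrees with $\pi_H$ on all $v^j$. It follows that $\mu(\pi_H)$ is positive on
  $H$ and negative on the other paired attributes. So $|\Min_y|\ge2^r$, and
  a minimal base of this table, with $3r$ objects and $2r+1$ attributes, has at
  least $2^r$ FAIs.
\end{example}

The second example shows why we minimize closures rather than premises.

\begin{example}\label{ex:gap}
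  Extend the table of Example~\ref{ex:large} by a new attribute $g_x$ for each
  object $x$, with degree $0.1$ for $x$ and $0.9$ for the other objects, and
  again perturb it to be generic. There are still at least $2^r$ minimal
  vectors among the premises $z^\pi$ for $y$, one below each $z^{\pi_H}$.

  However, a minimal base is now small. If $y'$ is an old attribute, consider
  the selector for $y'$ which sends the row of each $x$ to $g_x$ and the zero
  row to $\star$. It gives $\lambda_v=-v_{y'}$ for all $v$. These are the least
  possible values, so $|\Min_{y'}|=1$. If $y'=g_x$, then in every column $k$
  other than $y'$, the difference $v_k-v_{y'}$ is greatest for the row of $x$.
  So every $z^\pi$ lies above the vector of a constant selector, and
  $|\Min_{y'}|\le n$. By Lemmas~\ref{le:cases} and~\ref{le:local}, a minimal
  base has $O(n^3)$ FAIs.
\end{example}

For comparison, tables without ties are much easier under globalization, and
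under the G\"odel operations. The following observation is a graded form of the
phenomenon in~\cite{JaNo}.

\begin{proposition}\label{pr:small}
  Let $\mathbf{L}$ be a finite chain with globalization, or a finite G\"odel
  chain with any hedge. If no column of\/ $\mathbf{I}$ contains two equal
  entries, then a complete set of at most $mn^2+n$ FAIs can be computed in time
  polynomial in $m$, $n$, and $|L|$.
\end{proposition}
\begin{proof}
  Call the $\mathbf{L}$-sets $c^*\rightarrow I_x$ generators. The closure of an
  $\mathbf{L}$-set is the intersection of the generators containing it. In both
  cases, the value of $c^*\rightarrow I_x$ at $y$ is $I(x,y)$ or $1$. If
  $d=I(x,y)<1$, the generators with value $d$ at $y$ all come from $x$, so
  there is a greatest one, $N_{x,y}$.

  Use the FAIs $A\Rightarrow A^{\du}$ for the following antecedents, where
  $d^+$ denotes the successor of $d<1$ in $L$. First, take
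  $A=\{{}^{d'\!}/y\}$, where $d'=0$ or $d'=I(x,y)^+$. Second, take
  $A=\{{}^{I(x,y)\!}/y,{}^{N_{x,y}(k)^+\!}/k\}$ for $k\ne y$, whenever it is
  defined. There are at most $mn^2+n$ such FAIs, and all intents are their
  models.

  Let $d=M(y)<M^{\du}(y)$. If $d$ does not occur in the column $y$, take $A$ of
  the first kind with the greatest $d'\le d$. If $d=I(x,y)$, then
  $M(k)>N_{x,y}(k)$ for some $k\ne y$, and we take the corresponding $A$ of the
  second kind. In both cases, $A\subseteq M$ and $A^{\du}(y)>d$. So $M$ is not
  a model.
\end{proof}

\begin{remark}
  Over the standard \L ukasiewicz algebra, every rational table can be made
  generic at an arbitrarily small cost in accuracy. Let its entries be
  multiples of $1/q$, and let $0<\delta\le1/q$ be rational. Change the $i$th
  entry by $\pm\delta3^{-i}$ ($i=1,\ldots,mn$), keeping it in $(0,1]$. The new
  table is generic, since a non-empty signed sum of distinct numbers
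  $\delta3^{-i}$ is non-zero and has absolute value less than $1/q$. The degree
  to which any FAI is true in the table changes by at most $2\delta$.
  Theorem~\ref{th:main} then gives a base which entails all FAIs to the correct
  degrees up to $2\delta$. The running time refers to the minimal base of the
  perturbed table, which may be much larger than that of the original one.
\end{remark}

To conclude, for the \L ukasiewicz and product operations with the identity
hedge, minimal bases given by pseudo-intents can be computed efficiently from
almost all tables, although the problem is intractable in the worst case unless
$\mathrm{P}=\mathrm{NP}$. The result concerns finely graded data. A scale with
only a few degrees forces many ties, and for such data the exponent in
Theorem~\ref{th:main} may be large. We have not evaluated the algorithm
experimentally.

Three questions remain open. The algorithm stores the points it has visited,
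and we do not know whether polynomial space suffices. We do not know whether
the first condition in~\eqref{eqn:generic} alone guarantees an
output-polynomial algorithm. Finally, it would be interesting to extend
Theorem~\ref{th:main} to ordinal sums of t-norms and to hedges between
globalization and the identity.

\medskip
\noindent\emph{Correction to the statement of Lemma~\ref{le:local}.}
The time bound that is proved is $|J|^{2t}$ times a polynomial, not $|J|^t$
times a polynomial. The proof shows that every essential pair has
$D=J\setminus\sat(Z)$ for one of the $O(|J|^{t+1})$ listed sets $Z$, and that
every non-empty set of this form gives a critical pair. The essential pairs are
therefore given by the inclusion-maximal non-empty sets of this form, which are
found by comparing them in pairs. This replaces the part of that proof beginning
with ``Finally''. Theorems~\ref{th:list} and~\ref{th:main} and
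Corollary~\ref{cor:trop} use only the bound $s^{O(t+1)}$ and are unaffected.

\end{document}
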